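# SOLVING THE SUM OF TWO LIPSCHITZ PSEUDOMONOTONE EQUILIBRIUM PROBLEMS WITH POLYLOGARITHMICALLY MANY EVALUATIONS IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equilibrium problem for the sum of two pseudomonotone bifunctions with Lipschitz diagonal subgradients on a convex body in $\mathbb R^d$. The two problems need not have a common solution, and their sum need not have a Minty solution. For each fixed $d$, we give a deterministic method which finds an $\varepsilon$-solution with $O(\log^{d+1}(1/\varepsilon))$ exact evaluations. The constant grows like $2^{O(d^2)}$. One term may instead be a monotone bifunction given by its resolvent. In the plane, every deterministic method needs $\Omega(\log^2(1/\varepsilon))$ evaluations. It needs $\Omega(\varepsilon^{-1/3})$ evaluations if a third term is allowed, or if one term is only quasimonotone.

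*Key words and phrases.* Equilibrium problems, pseudomonotone, variational inequalities, ellipsoid method, oracle complexity.

## 1. Introduction

Let $C\subset\mathbb R^d$ be compact and convex, and let $F,f:C\times C\to\mathbb R$ vanish on the diagonal. The equilibrium problem of Blum and Oettli [3] for $F$ asks for $x\in C$ with $F(x,\cdot)\ge0$ on $C$. Its solution set is written $Sol(F,C)$. The bifunction $F$ is *monotone* if $F(x,y)+F(y,x)\le0$ for all $x,y$. It is *pseudomonotone* if $F(x,y)\ge0$ implies $F(y,x)\le 0$.

Anh and Hien [2] considered a monotone $F$, a pseudomonotone $f$, and the problem

$$\text{find } x\in Sol(F,C)\cap Sol(f,C).\tag{1.1}$$

They assumed that this intersection is nonempty. Their motivation was optimization with two criteria, but there a solution of (1.1) minimizes both criteria at once, and usually no such point exists. One can instead ask for an equilibrium of a positive combination of $F$ and $f$. After absorbing the weights and allowing a tolerance, the problem becomes

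$$\text{find } x\in C \text{ such that } F(x,y)+f(x,y)\ge-\varepsilon\quad\forall y\in C.\tag{1.2}$$

The difficulty is that pseudomonotonicity is lost under addition. On the unit disc, the operator $(x_2+2,-x_1)$ is monotone and $(-2-x_1,0)$ is pseudomonotone. The variational inequality for their sum $W(x)=(x_2-x_1,-x_1)$ has the single solution $0$. Since $\langle W(x),x\rangle=-x_1^2$, there is no *Minty solution*, that is, no $x^*\in C$ with $\langle W(x),x-x^*\rangle\ge0$ on $C$. The extragradient method is repelled from $0$ for every step size $\lambda>0$, because its eigenvalues there have squared modulus $(1+\lambda)(1+\lambda^3)$.

High accuracy methods have been studied under several assumptions. Lüthi [11] applied the ellipsoid method to strongly monotone operators. Goffin, Marcotte and Zhu [7] gave a cutting plane method for pseudo-cocoercive ones. Anagnostides, Farina, Sandholm and Zhang [1] obtained complexity polynomial in $d$ and $\log(1/\varepsilon)$ under the Minty condition and a quantitative weakening of it; see [14] for inclusions. Evens et al. [6] analysed Douglas–Rachford splitting for semimonotone operators. These assumptions do not follow from pseudomonotonicity of the two terms. For general Lipschitz problems, Hirsch, Papadimitriou and Vavasis [10] showed that the cost is exponential in the number of digits, already in the plane.

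In this paper we show that, in each fixed dimension, (1.2) can be solved with a number of exact evaluations polynomial in the number of digits. Both terms may be merely pseudomonotone, provided that they have Lipschitz diagonal subgradients and $C$ has interior points. The result fails for three terms and for quasimonotone terms. Our bound is not polynomial in $d$, and we leave open whether it can be made so.

The method studies the points at which the two operators have opposite directions. After a regularization these points are ordered, and the hyperplane orthogonal to the operators at one of them separates earlier points from later ones. We search for the hyperplane of a solution by the ellipsoid method. Refuting a trial hyperplane turns out to be a problem of the same kind in one dimension less.

Several ingredients have precedents. Searching among efficient points goes back to Negishi [13], where utility functions are available. Learning a hyperplane from counterexamples by ellipsoids is due to Maass and Turán [12]. Our regularization is an operator version of the ball-proximal map [9], and it produces a form of the pseudo-cocoercivity of [7]. The lower bounds adapt the hidden path arguments of [5, 10].

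## 2. Preliminaries

We write $Pr_C$ for the metric projection and $\mathbb B(u,r)$ for a closed ball. We assume the following. The normalizations can be achieved by translation and scaling.

$(A_1)$ $C\subset\mathbb R^d$ is compact and convex, $0\in C$, $\operatorname{diam}C\le1$, and $C$ contains a ball of known radius $\varrho>0$.

$(A_2)$ There are 1-Lipschitz maps $A,B:C\to\mathbb B(0,1)$ with $F(x,y)\ge\langle A(x),y-x\rangle$ and $f(x,y)\ge\langle B(x),y-x\rangle$.

$(A_3)$ $A$ and $B$ are pseudomonotone. For $A$ this means

$$\langle A(x),y-x\rangle\ge0\ \Longrightarrow\ \langle A(y),y-x\rangle\ge0.\tag{2.1}$$

Under $(A_2)$, condition $(A_3)$ holds whenever $F$ and $f$ are pseudomonotone. By contraposition, (2.1) also holds with both inequalities strict.

For every nonempty compact convex $K\subset C$, the variational inequality $VI(A,K)$ has a solution $y$. By (2.1), every solution satisfies

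$$\langle A(z),z-y\rangle\ge0\quad\forall z\in K.\tag{2.2}$$

Put $g_A(p)=\max_{x\in C}\langle A(p),p-x\rangle$. Any $p\in C$ with $g_{A+B}(p)\le\varepsilon$ solves (1.2).

We count exact evaluations of $A$ and of $B$. Real arithmetic, projections and linear minimization over known convex sets are free.

We use the ellipsoid method in the following form [8]. It starts from a $k$-dimensional ball of radius at most 10. At each centre it receives a closed half-space whose interior omits that centre. After $O(k^2\log(2/\gamma))$ steps, the part of the ball lying in all these half-spaces contains no ball of radius $\gamma$. We then say that it has been *run to radius* $\gamma$.

Let $0<\varepsilon<1$, let $N$ be a sufficiently large absolute constant, and put

$$r=\frac{\varepsilon^2\varrho}{10^4d},\quad \nu=r^{N^{18d+1}},\quad \tau=\nu^4,\quad\gamma=\frac{\tau\nu}2,\quad r'=r-2\tau.\tag{2.3}$$

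All points will lie in $D=\mathbb B(0,3)$. Write $K(u)=C\cap\mathbb B(u,r)$. The first algorithm replaces $A$ by a field of unit vectors.

**Algorithm 2.1** (evaluation of $a(u)$ for $u\in D$).

*Step 1.* If $\operatorname{dist}(u,C)\ge r'$, return the unit vector $a(u)$ in the direction of $u-Pr_C(u)$.

*Step 2.* Set $L=C$ and run the ellipsoid method to radius $\gamma$. Separate any centre outside $L\cap K(u)$ from that set. At any other centre $x$, evaluate $A(x)$. If $A(x)=0$, report failure. Otherwise intersect $L$ with $\{v:\langle A(x),v-x\rangle\le0\}$ and supply this cut. Let $\hat x$ be the last point evaluated.

*Step 3.* Form $L'\subset C$ from $L$ by moving each cut outward by the distance $\gamma$. Search for a point of $L'\cap\mathbb B(u,r-\tau)$ by the ellipsoid method, run to radius $\gamma\varrho$. If one is found, report failure. Otherwise return $a(u)=(u-\hat x)/\|u-\hat x\|$.

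The field $b$ is obtained from $B$ in the same way. Everything said below about $A$ and $a$ has a counterpart for $B$ and $b$. We abbreviate

$$a[x,y]=\langle a(x),y-x\rangle .$$

Let $U$ be an affine subspace of dimension $j$. Let $a_U,b_U$ denote the orthogonal projections of $a,b$ on its direction space. The scales belonging to $U$ are

$$t_i=r^{N^{18(d-j)+i}},\qquad \eta=t_{16}.$$

Thus $t_{i+1}=t_i^N$, and the scale $t_0$ of a hyperplane of $U$ is the scale $t_{18}$ of $U$.

A point $x\in U$ is an *$s$-state* of $U$ if $\|\lambda a_U(x)+(1-\lambda)b_U(x)\|\le s$ for some $\lambda\in[0,1]$. An $\eta$-state is *proper* if $\|a_U(x)\|>t_3$ and $\|b_U(x)\|>t_3$. For proper states $x,y$ and $u\in U\cap D$, put

$$m_x=\frac{a_U(x)-b_U(x)}{\|a_U(x)-b_U(x)\|},\qquad \omega(x,u)=\langle m_x,u-x\rangle,\qquad\Omega(x,y)=\omega(x,y)-\omega(y,x).$$

There are $\alpha_x,\beta_x\in[t_3/2,2]$ such that $a_U(x)$ and $b_U(x)$ lie within $\eta$ of $\alpha_xm_x$ and $-\beta_xm_x$. Hence

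$$|a[x,u]-\alpha_x\omega(x,u)|\le6\eta,\qquad |b[x,u]+\beta_x\omega(x,u)|\le6\eta.\tag{2.4}$$

If $U=\mathbb R^d$, then $a(x)$ and $-b(x)$ lie within $2\eta$ of $m_x$.

For $U\ne\mathbb R^d$, call $u\in U$ *$a$-active* if $\|a_U(u)\|>t_0$. For $U=\mathbb R^d$, call a point $u$ with $\operatorname{dist}(u,C)\le r$ *$a$-active* if $g_A(Pr_Cu)>\varepsilon/8$.

The next two procedures call each other. Search receives from its caller a rule which labels states $-$ or $+$. If an evaluation of $a$ or $b$ fails at any depth inside a call Cross$(\mathbb R^d,\cdot)$, that call ends at once. It returns the point of failure with the *mark* $a$ or $b$, respectively.

**Algorithm 2.2** (Search$(U)$). If $U=\{z\}$, return $z$ alone. Otherwise proceed as follows.

*Step 0.* Run the ellipsoid method in $U\cap D$. Cut off centres outside $D$, and at any other centre $u$ supply $\{a[u,\cdot]\le0\}$. Stop when $\|a_U(u)\|\le t_{18}$ or, for $U=\mathbb R^d$, when the evaluation fails. Call this point $z_a$ and mark it $a$. Find $z_b$ likewise. Set $P=\{z_a\}$ and $Q=\{z_b\}$, and leave $y^-,y^+$ undefined.

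*Step 1.* Run the ellipsoid method to radius $t_{11}/40$ on the coefficients of the affine functions $\varphi(u)=\langle e,u-z_a\rangle+e_0$ on $U$, starting from the ball of radius 10. The constraints are

$$\|e\|\le2,\qquad\varphi\le-t_{11}/4\ \text{ on }P,\qquad \varphi\ge t_{11}/4\ \text{ on }Q.\tag{2.5}$$

If the centre violates (2.5), cut it off. Otherwise obtain $x=\text{Cross}(U,\{\varphi=0\})$ and store it by Step 2. Since $\varphi(x)=0$, the centre now violates (2.5) and is cut off. When the run ends, go to Step 3.

*Step 2.* For $U\ne\mathbb R^d$, mark $x$ with $a$ if $\|a_U(x)\|\le t_3$, and otherwise with $b$ if $\|b_U(x)\|\le t_3$. A point marked $a$ goes to $P$, and a point marked $b$ goes to $Q$. An unmarked $x$ is a proper state, and the first applicable rule below is used.

1. If $y^-$ is defined and $\Omega(y^-,x)<t_{13}$, add $x$ to $P$.
2. If $y^+$ is defined and $\Omega(x,y^+)<t_{13}$, add $x$ to $Q$.
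3. Label $x$. For the label $-$, add $x$ to $P$ and set $y^-=x$. For the label $+$, add $x$ to $Q$ and set $y^+=x$.

*Step 3.* If $y^-,y^+$ are defined and $\Omega(y^-,y^+)<t_7$, return the pair $(y^-,y^+)$. Otherwise let $z$ be a point of $\operatorname{conv}P$ nearest to $\operatorname{conv}Q$. If $z$ is $a$-active, return $(y^-,z)$. Failing that, if $z$ is $b$-active, return $(y^+,z)$. Otherwise return $z$ alone.

**Algorithm 2.3** (Cross$(V,U)$, for a hyperplane $U$ of $V$). Let $\eta$, $\theta=t_{18}$, $z_a$ and $z_b$ be those of $V$. Let $e$ be the unit normal of $U$ in $V$ pointing toward $z_b$.

*Step 1.* Run Search$(U)$, labelling a $\theta$-state $x$ of $U$ as follows.

1. If $x$ is an $\eta$-state of $V$, end this call of Cross and return $x$.
2. Otherwise choose $\lambda\in[0,1]$ with $\|\lambda a_U(x)+(1-\lambda)b_U(x)\|\le\theta$. The label is $-$ if $\langle\lambda a(x)+(1-\lambda)b(x),e\rangle>0$, and $+$ otherwise.
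3. Suppose $V=\mathbb R^d$. If the label is $-$ and $x$ is not $b$-active in $U$, end this call and return $x$ marked $b$. If the label is $+$ and $x$ is not $a$-active in $U$, do the same with the mark $a$.

*Step 2.* If Search returns $z$ alone, label $z$. If it returns $(y,z)$, label $z$ and bisect $[y,z]$ down to length $\theta$, keeping opposite labels at the ends.

We shall prove that Cross always returns during one of these labellings.

**Algorithm 2.4** (main algorithm). To *test* $u$, put $p=Pr_C(u)$. If $g_{A+B}(p)\le\varepsilon$, output $p$ and STOP. Otherwise let $\bar x(u)$ minimize $\langle A(p)+B(p),\cdot\rangle$ over $C$.

*Step 1.* Run Search$(\mathbb R^d)$. To label $x$, test it. The label is $-$ if $\omega(x,\bar x(x))>0$, and $+$ otherwise.

*Step 2.* If Search returns $z$ alone, test $z$. If it returns $(y,z)$, bisect $[y,z]$ down to length $\varepsilon/8$. Test each point $u$ used, and keep opposite signs of $\omega(y,\bar x(u))$ at the ends.

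We now give the lemmas needed for the analysis. The *clearance* $c_A(u)$ is the supremum of the radii of balls contained in

$$E(u)=\{v\in C:\langle A(z),z-v\rangle>0\ \ \forall z\in K(u)\}.$$

It is $0$ if there is no such ball. If $K(u)=\emptyset$, then $c_A(u)\ge\varrho$.

**Lemma 2.5.** *If Algorithm 2.1 fails, then $c_A(u)<\nu$. Otherwise there are $y\in C$ and a unit vector $n$ such that, with $R=\max\{r,\operatorname{dist}(u,C)\}$,*

$$\|a(u)-n\|\le\nu,\qquad\|u-y-Rn\|\le\nu,$$

$$x\in C,\ \langle n,x-y\rangle>0\ \Longrightarrow\ \langle A(y),x-y\rangle>0.\tag{2.6}$$

*Moreover, either* (I) *$n$ is an outer normal to $C$ at $y$, or* (II) *$u=y+r'n$ and $y$ solves $VI(A,C\cap\mathbb B(u,r'))$.*

*Proof.* Step 1 gives case (I), where (2.6) is vacuous. So let $\operatorname{dist}(u,C)<r'$. Then $K(u)$ contains a ball of radius $\tau\varrho\ge\gamma$. Hence $\hat x$ exists, and it belongs to the final set $L\cap K(u)$.

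Suppose $c_A(u)\ge\nu$. Then $A\neq0$ on $K(u)$, and $L$ contains a ball $\mathbb B(v,\nu)$. If Step 3 found a point $x$, the ball $(1-\tau)x+\tau\mathbb B(v,\nu/2)$ of radius $\gamma$ would lie in $L\cap K(u)$. Step 2 excludes this, so there is no failure.

Suppose now that there is no failure. Then $L$ misses $\mathbb B(u,r')$. Indeed, for a common point $x$, the set $x+\gamma(C-x)$ would lie in the set searched in Step 3. By (2.2), $L$ contains all solutions of $VI(A,C)$, and also a solution $y_1$ of $VI(A,K(u))$.

Let $y$ solve $VI(A,C\cap\mathbb B(u,r'))$. It does not solve $VI(A,C)$. Therefore no minimizer of $\langle A(y),\cdot\rangle$ on $C\cap\mathbb B(u,r')$ lies in the open ball. This gives $u=y+r'n$ with $\|n\|=1$, and it gives (2.6).

By (2.2) and (2.6), $\langle n,y_1-y\rangle\le0$, so $\|y_1-y\|^2\le r^2-r'^2\le4r\tau$. The midpoint of $\hat x$ and $y_1$ lies in $L$, hence outside $\mathbb B(u,r')$, so $\|\hat x-y_1\|^2\le16r\tau$. Thus $\|a(u)-n\|\le24\sqrt{\tau/r}\le\nu$. □

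**Lemma 2.6.** *Let $a$ be defined at $u_1,\dots,u_k\in D$. There is a probability vector $\xi$, supported on the indices with least $R$, such that*

$$\sum_j\xi_j\Big(a[u_i,u_j]+\frac r2\|a(u_i)-a(u_j)\|^2\Big)\le10\nu\quad\forall i.\tag{2.7}$$

*In particular,*

$$\min\{a[x,y],a[y,x]\}\le-\frac r2\|a(x)-a(y)\|^2+20\nu.\tag{2.8}$$

*If $x,y\in U$, $t\le r$ and $t^N\ge\nu$, then*

$$\|a_U(x)\|\ge t,\quad a[x,y]\ge-t^N\ \Longrightarrow\ \|a_U(y)\|>t^N.\tag{2.9}$$

*Proof.* Take $y_i,n_i,R_i$ from Lemma 2.5, and let $I$ be the set of indices with least $R_i$. Let $z=\sum_{j\in I}\xi_jy_j$ solve $VI(A,\operatorname{conv}\{y_j:j\in I\})$. Then $\langle n_i,z-y_i\rangle\le0$ for every $i$. For $i\in I$ this follows from (2.2) and (2.6). Any other index has $R_i>r$ and falls under case (I).

Put $\tilde u_i=y_i+R_in_i$. For $j\in I$ we have $(R_j-r)\langle n_i,n_j\rangle\le R_i-r$, and hence

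$$\langle n_i,\tilde u_j-\tilde u_i\rangle+\frac r2\|n_i-n_j\|^2\le\langle n_i,y_j-y_i\rangle .$$

Averaging and using the error bounds of Lemma 2.5 gives (2.7). For $k=2$ one weight is at least $1/2$, which gives (2.8). If (2.9) failed, (2.8) would give $rt^2/8\le26t^N$, which is false. □

**Lemma 2.7.** (a) *Let $t\le r$ and $t^N\ge\nu$. If $c_A(u)\ge t$ and $a[u,u']\ge t/2$, then $c_A(u')\ge t^N$.*

(b) *Let $u$ be $a$-active in $\mathbb R^d$. There is a 1-Lipschitz affine function $\ell$ with $\ell(u)=0$ such that $\ell(u')\ge-r$ implies $c_A(u')\ge r^2$.*

*Proof.* (a) Take $y,n$ for $u$ from Lemma 2.5. Every $x\in K(u')$ satisfies $\langle n,x-y\rangle\ge t/4$. In case (I) it follows that $K(u')=\emptyset$, and we are done.

In case (II), put $\beta=r't/16$ and $\alpha=\beta t/8$. For $v\in E(u)$ and $x\in K(u')$, set

$$v'=y+\alpha(v-y),\qquad z=(1-\beta)v'+\beta x .$$

Then $\|z-y\|^2\le4\beta^2\le2r'\langle n,z-y\rangle$, so $z\in C\cap\mathbb B(u,r')$. Hence $\langle A(z),z-y\rangle\ge0$ and $\langle A(z),z-v\rangle>0$. It follows that $\langle A(z),z-v'\rangle>0$, that is, $\langle A(z),x-z\rangle>0$. The strict form of (2.1) gives $\langle A(x),x-v'\rangle>0$. Thus $y+\alpha(E(u)-y)\subset E(u')$, and $c_A(u')\ge\alpha t\ge t^N$.

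(b) Let $p=Pr_C(u)$, let $\bar x$ attain $g_A(p)$, and put $p'=p+\frac{\varepsilon}{32}(\bar x-p)$. Then $\langle A(p'),p-p'\rangle\ge3\varepsilon^2/1024>5r$. Define $\ell(u')=\langle A(p'),u'-u\rangle$. If $\ell(u')\ge-r$, $x\in K(u')$ and $v\in C\cap\mathbb B(p',r)$, then

$$\langle A(v),x-v\rangle\ge\langle A(p'),p-p'\rangle-5r>0 .$$

By the strict form of (2.1), $E(u')$ contains $C\cap\mathbb B(p',r)$. This set contains a ball of radius $r\varrho\ge r^2$. □

**Lemma 2.8.** *If $\operatorname{dist}(U,C)\le1/2$, then Step 0 of Algorithm 2.2 ends within $O(d^2\log(1/\nu))$ steps. The points found lie within $\operatorname{dist}(U,C)+r$ of $C$.*

*Proof.* Suppose that the points $u_i$ evaluated so far all satisfy $\|a_U(u_i)\|>t_{18}$. If they are all at distance greater than 1 from $C$, then a point $z_0\in U$ nearest to $C$ satisfies every cut with margin $1/2$.

Otherwise take $\xi$ from (2.7) and put $z=\sum_j\xi_j(u_j-ra_U(u_j))$. Then $z\in U$ and $\|z\|\le2+r$. Projecting the vectors inside the norm in (2.7) and expanding the square gives

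$$a[u_i,z]\le-\frac r2\|a_U(u_i)\|^2+10\nu\le-\frac{rt_{18}^2}4 .$$

In both cases a ball of radius $rt_{18}^2/4$ in $U\cap D$ survives all cuts. This bounds the number of steps.

Finally, if the stopping point $u$ has $\operatorname{dist}(u,C)\ge r$, then $\operatorname{dist}(u,C)-\operatorname{dist}(z_0,C)\le-a[u,z_0]\le6t_{18}$. □

**Lemma 2.9** (order of states). *Let $x,y,z$ be proper states of $U$, and let $t\le t_3$ with $t^N\ge\eta$.*

(a) *If one of $\omega(x,y)$, $-\omega(y,x)$, $\Omega(x,y)$ is at least $t$, then all three are at least $t^N$.*

(b) *If $|\omega(x,y)|\le t^N$ or $|\Omega(x,y)|\le t^N$, then $\|a(x)-a(y)\|\le t$, $\|b(x)-b(y)\|\le t$, and $|\omega(x,\cdot)-\omega(y,\cdot)|\le t$ on $U\cap D$.*

(c) *If $\Omega(x,y)\ge t$, then $\Omega(x,z)\ge t^N$ or $\Omega(z,y)\ge t^N$.*

*Proof.* We prove the parts in turn, each with its own absolute exponent, and take $N$ larger than all three. A *power* means $t^k$ with an absolute $k$. For large $N$, the numbers $\nu\le\eta\le t^N$ are smaller than any prescribed power.

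(a) One of the first two numbers is at least $t/2$. If it is $\omega(x,y)$, then (2.4) gives $a[x,y]\ge s:=t^2/5$. Put $\Delta=\|a(x)-a(y)\|$. Then $a[y,x]\le-s+6\Delta$, while (2.8) gives $a[y,x]\le-r\Delta^2/2+20\nu$. Hence $a[y,x]\le-rs^2/300$, and $-\omega(y,x)$ exceeds a power. If instead $-\omega(y,x)\ge t/2$, then $b[y,x]\ge s$, and we argue in the same way with $b$.

(b) Apply (a) to $(x,y)$ and to $(y,x)$. For large $N$, both $|\omega(x,y)|$ and $|\omega(y,x)|$ are below any prescribed power. By (2.4) and (2.8), so are $\|a(x)-a(y)\|$ and $\|b(x)-b(y)\|$, and therefore $\|m_x-m_y\|$. It remains to note that

$$\omega(x,u)-\omega(y,u)=\omega(x,y)+\langle m_x-m_y,u-y\rangle .$$

(c) By (a), $\omega(x,y)$ and $-\omega(y,x)$ exceed a power. Let $t'$ be a sufficiently small power. If $|\Omega(y,z)|\le t'$, then $-\omega(z,x)$ exceeds a power by (b), and so does $\Omega(x,z)$ by (a). Similarly, if $|\Omega(x,z)|\le t'$, then $\Omega(z,y)$ exceeds a power. So a failure of (c) forces $\Omega(y,z)>t'$ and $\Omega(z,x)>t'$.

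Write $x_1,x_2,x_3$ for $x,y,z$, with indices modulo 3. By (a), the numbers $p_i=\omega(x_i,x_{i+1})$ and $q_i=-\omega(x_i,x_{i-1})$ lie in $[w,6]$ for a power $w\le t$. Put

$$\kappa_i=\frac r4\|a(x_i)-a(x_{i+1})\|^2,\qquad\kappa_i'=\frac r4\|b(x_i)-b(x_{i-1})\|^2 .$$

By (2.4) and (2.7), applied to $a$ and to $b$, there are probability vectors $\xi,\zeta$ with

$$\xi_{i+1}(p_i+\kappa_i)\le\xi_{i-1}q_i+O(\eta/w),\qquad \zeta_{i-1}(q_i+\kappa_i')\le\zeta_{i+1}p_i+O(\eta/w).$$

Each vector has an entry at least $1/3$, so these inequalities force all entries to be at least $w^2/200$. Multiplying the six inequalities gives

$$\prod_i(p_i+\kappa_i)(q_i+\kappa_i')\le\big(1+O(\eta w^{-4})\big)\prod_ip_iq_i .$$

Hence all $\kappa_i,\kappa_i'$ are $O(\eta w^{-4})$, and the vectors $m_{x_i}$ differ by less than $w/6$. Then

$$3w\le\sum_ip_i=\sum_i\langle m_{x_i}-m_{x_1},x_{i+1}-x_i\rangle\le2w,$$

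a contradiction. □

## 3. Complexity theorems

We can now prove the main result.

**Theorem 3.1.** *Under $(A_1)$–$(A_3)$, for every $\varepsilon\in(0,1)$, Algorithm 2.4 stops at a solution of* (1.2). *The number of evaluations of $A$ and $B$ is at most*

$$2^{O(d^2)}\log^{d+1}\frac{2}{\varepsilon\varrho}.$$

The proof has seven steps. We begin by locating the points involved. Each hyperplane passed to Cross meets $[z_a,z_b]$. By Lemma 2.8, all subspaces which occur therefore lie within $dr\le1/2$ of $C$, and so do their points $z_a,z_b$. Every stored or labelled point is a point of failure or a convex combination of such points, so it lies in $D$.

Below the top level, only points where the evaluations succeed need be considered.

**Step 1.** *Unless the labelling in Cross ends the call, the label $-$ goes only to $b$-active points and the label $+$ only to $a$-active points. In Search$(\mathbb R^d)$, points marked $a$ have $c_A<t_{15}$, points marked $b$ have $c_B<t_{15}$, and all stored points lie within $r$ of $C$.*

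*Proof of Step 1.* Use the scales of $V$. Let $x$ be a $\theta$-state of $U$ which is not an $\eta$-state of $V$. The $\lambda\in[0,1]$ with $\|\lambda a_U(x)+(1-\lambda)b_U(x)\|\le\eta/2$ form an interval. On this interval

$$|\langle\lambda a(x)+(1-\lambda)b(x),e\rangle|\ge\eta/2.\tag{3.1}$$

So all these $\lambda$ give the same label.

Suppose that the label is $-$ and $\|b_U(x)\|\le\theta$. Taking $\lambda=0$ gives $\langle b(x),e\rangle\ge\eta/2$. By (2.5),

$$b[x,z_b]\ge\eta t_{11}/16-6\theta\ge t_{17}.$$

If $V\ne\mathbb R^d$, then (2.9) gives $\|b_V(z_b)\|>t_{18}$, which is false. If $V=\mathbb R^d$, then $x$ is returned marked $b$. In that case $c_B(z_b)<\nu$ and Lemma 2.7(a) give $c_B(x)<t_{17}$. The label $+$ is treated symmetrically.

Points marked after a failure have clearance below $\nu$. Thus every marked point at the top level has $K(x)\ne\emptyset$. Finally, $a=b$ at distance at least $r'$ from $C$, so no $\eta$-state of $\mathbb R^d$ lies there.

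For the next steps, say that $u$ is *aligned* with a proper state $y$ if the following hold:

- $|\omega(y,u)|\le t_1$;
- $\|a(u)-a(y)\|\le t_1$ if $u$ is $a$-active;
- $\|b(u)-b(y)\|\le t_1$ if $u$ is $b$-active.

**Step 2.** *Let $U=\mathbb R^d$. Let $u$ lie within $r$ of $C$ and be aligned with $y$. Put $h=\omega(y,\cdot)$ and $p=Pr_C(u)$. On the set*

$$\{x\in C:\langle A(p)+B(p),x-p\rangle<-\varepsilon/4\},$$

*$h$ has constant sign and $|h|>r/2$. If this sign is positive, $u$ is $b$-active. If it is negative, $u$ is $a$-active.*

*Proof of Step 2.* We first find $\kappa\ge0$ such that

$$\langle A(p),x-p\rangle\ge\kappa\big(h(x)+r/2\big)-\varepsilon/8\quad\forall x\in C.\tag{3.2}$$

If $u$ is not $a$-active, take $\kappa=0$. Otherwise let $y',n$ be given by Lemma 2.5 for $a(u)$. Alignment gives $\|n-m_y\|\le2t_1$, and hence $\langle n,x-y'\rangle\ge h(x)+r/2$ on $C$.

The point of $C$ which Lemma 2.5 attaches to $b(y)$ has $h>0$. So $\langle n,\cdot-y'\rangle$ is positive somewhere on $C$. This excludes case (I), so $\|p-y'\|\le r$. It also provides a Slater point for minimizing $\langle A(y'),x-y'\rangle$ over those $x\in C$ with $\langle n,x-y'\rangle\ge0$. By (2.6) the minimum is $0$. A Lagrange multiplier $\kappa\ge0$ therefore satisfies $\langle A(y'),x-y'\rangle\ge\kappa\langle n,x-y'\rangle$ on $C$. Replacing $y'$ by $p$ on the left costs at most $2r$, and (3.2) follows.

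The same argument for $B$, with $-h$ in place of $h$, gives $\kappa'\ge0$. Adding the two inequalities, we get

$$\langle A(p)+B(p),x-p\rangle\ge(\kappa-\kappa')h(x)+(\kappa+\kappa')r/2-\varepsilon/4 .$$

On the stated set we thus have $(\kappa'-\kappa)h(x)>(\kappa+\kappa')r/2$, which proves the claims.

Taking $u=y$ shows that the labels in Algorithm 2.4 also go only to $b$-active points for $-$, and only to $a$-active points for $+$.

**Step 3.** *Let $U$ be arbitrary, $y$ a proper state, $h=\omega(y,\cdot)$ and $i\in\{6,11\}$. Let $S$ be a finite set of proper states and points marked $a$, with $h\le2t_i$ on $S$. Suppose that $u$ is $a$-active, $|h(u)|\le2t_i$ and $\operatorname{dist}(u,\operatorname{conv}S)\le t_i$. Then $S$ contains an unmarked proper state $x$ with $|h(x)|\le t_{i-1}$, and $\|a(u)-a(y)\|\le t_1$.*

*Proof of Step 3.* Call $x$ *large* if $\|a_U(x)\|\ge t_1$ when $U\ne\mathbb R^d$, and if $c_A(x)\ge t_1$ when $U=\mathbb R^d$. Points marked $a$ are not large. Every $a$-active $u$ has two properties:

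(i) there is a 1-Lipschitz affine $\ell$ with $\ell(u)=0$ such that $\ell(x)\ge-t_1$ implies that $x$ is large;

(ii) $a(u)$ is defined, and $a[u,x]\le t_{14}$ for every $x$ marked $a$.

For $U\ne\mathbb R^d$, both follow from (2.9), with $\ell=a[u,\cdot]$. For $U=\mathbb R^d$, they follow from Lemmas 2.5 and 2.7 and Step 1.

Put $s=t_i^{1/4}$ and $\psi=s^2\ell+s\,a[u,\cdot]+h$. This affine function is 3-Lipschitz and $\psi(u)\ge-2t_i$. So some $x\in S$ has $\psi(x)\ge-5t_i$. At marked points, $\psi\le-s^2t_1+3t_i<-5t_i$. Hence $x$ is an unmarked proper state.

Bounding the other terms of $\psi$ gives $h(x)\ge-7s$ and $a[u,x]\ge-7s$. In particular, $|h(x)|\le t_{i-1}$. By Lemma 2.9(b) and (2.4),

$$\|a(x)-a(y)\|\le t_{i-2},\qquad a[x,u]\ge-3t_{i-2}.$$

Now (2.8) gives $\|a(u)-a(x)\|^2\le8t_{i-2}/r$, and the claim follows.

The same statement holds for $b$, with the hypothesis $h\ge-2t_i$ on $S$.

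**Step 4.** *Unmarked points satisfy*

$$\Omega(y^-,x)<t_{12}\ \ (x\in P),\qquad\Omega(x,y^+)<t_{12}\ \ (x\in Q).\tag{3.3}$$

*If $\operatorname{conv}P$ contains an $a$-active point, then $y^-$ is defined and $\omega(y^-,\cdot)\le2t_{11}$ on $P$.*

*Proof of Step 4.* Let $y_1,y_2,\dots$ be the successive values of $y^-$, so that $\Omega(y_l,y_{l+1})\ge t_{13}$. By Lemma 2.9(c) and induction on $l$, we have $\Omega(y_k,y_l)\ge0$ for $k\le l$.

Every unmarked $x\in P$ has $\Omega(y_k,x)<t_{13}$ for some $k$. If $\Omega(y^-,x)\ge t_{12}$, Lemma 2.9(c) would give $\Omega(y^-,y_k)\ge t_{13}$ or $\Omega(y_k,x)\ge t_{13}$. Both are false. The argument for $Q$ is symmetric, so (3.3) holds.

By Lemma 2.9(a), $\omega(y^-,\cdot)<t_{11}$ at the unmarked points of $P$. It remains to bound it at a marked point $x'\in P$. By property (i), $P$ contains a large point $x$. This point is unmarked, so $y^-$ is defined.

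Suppose $U\ne\mathbb R^d$. Then (3.3), Lemma 2.9(a) and (2.4) give $a[x,y^-]\ge-t_2$. By (2.9), $\|a_U(y^-)\|>t_2$. A second use of (2.9) gives $a[y^-,x']<-t_3$, so $\omega(y^-,x')<0$.

Suppose $U=\mathbb R^d$. If $\Omega(x,y^-)\ge t_{12}$, then $a[x,y^-]\ge t_{13}/2$. Lemma 2.7(a) gives first $c_A(y^-)\ge t_{14}$ and then $\omega(y^-,x')<t_{14}$. Otherwise $|\Omega(x,y^-)|<t_{12}$. Then Lemma 2.7(a) gives $\omega(x,x')<t_{14}$, and Lemma 2.9(b) gives $\omega(y^-,x')\le2t_{11}$.

**Step 5.** *Suppose that Search returns a pair $(y,z)$. Then every point of $[y,z]$ is aligned with $y$, and one of the following holds:*

- *$(y,z)=(y^-,y^+)$ and $|\omega(y^-,\cdot)-\omega(y^+,\cdot)|\le t_6$ on $U\cap D$;*
- *$y=y^-$ and $z$ is not $b$-active;*
- *$y=y^+$ and $z$ is not $a$-active.*

*Proof of Step 5.* The storing rules ensure that $\Omega(y^-,y^+)\ge t_{13}$ whenever both points exist. If also $\Omega(y^-,y^+)<t_7$, apply Lemma 2.9(b). Then apply Step 3 with $S=\{y^-,y^+\}$ and $i=6$, for both fields. This gives the first alternative.

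Otherwise, by symmetry, assume that $z$ is $a$-active. We have $\operatorname{dist}(z,\operatorname{conv}Q)<t_{11}$. If not, a hyperplane separating the two hulls would give a ball of radius $t_{11}/40$ of solutions of (2.5).

Put $h=\omega(y^-,\cdot)$. By Step 4, $h\le2t_{11}$ on $P$. The point $y^-$ is $b$-active, so property (ii) for $b$ and (2.4) give $h\ge-t_{11}$ at the marked points of $Q$. For unmarked $x\in Q$, combine $\Omega(y^-,y^+)\ge t_7$ with (3.3) and Lemma 2.9. This gives $\Omega(y^-,x)\ge t_8$, and hence

$$h(x)\ge t_9.\tag{3.4}$$

It follows that $|h(z)|\le2t_{11}$. Apply Step 3 with $i=11$, using $S=P$ for $a$ and $S=Q\cup\{y^-\}$ for $b$. Every point of $[y^-,z]$ is then aligned with $y^-$.

If $z$ were $b$-active, Step 3 with $S=Q$ would give an unmarked $x\in Q$ with $|h(x)|\le t_{10}$. This contradicts (3.4).

**Step 6.** *Every call of Cross ends during a labelling or through a failed evaluation, and Algorithm 2.4 stops.*

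*Proof of Step 6.* We argue by induction on $\dim U$. Suppose that Cross$(V,U)$ does not end in either way. Let $\eta$ and $\theta$ be those of $V$.

If Search$(U)$ returns $z$ alone, then $z$ is active for neither field. This includes the case $\dim U=0$. So $z$ is a $\theta$-state which, by Step 1, can receive neither label. This is a contradiction.

If Search$(U)$ returns $(y,z)$, alignment shows that each point of $[y,z]$ is a $\theta$-state of $U$. The ends have opposite labels, by Steps 1 and 5. Bisection gives oppositely labelled points $x,x'$ with $\|x-x'\|\le\theta$. By (2.8), both $a$ and $b$ change by at most $\eta/4$ between them. The $\lambda$ chosen at $x$ therefore belongs to the interval of Step 1 at $x'$. By (3.1), it gives the same label at both points, again a contradiction.

Now suppose that Algorithm 2.4 does not stop. If Search$(\mathbb R^d)$ returns $z$ alone, then $g_{A+B}(Pr_Cz)\le\varepsilon/4$, and the test succeeds.

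So Search returns a pair $(y,z)$. By Steps 2 and 5, $\omega(y,\bar x(u))$ has opposite signs at $u=y$ and $u=z$. In the first alternative of Step 5, this uses $t_6<r/2$. Bisection gives $u,u'$ with opposite signs and $\|u-u'\|\le\varepsilon/8$. With $p=Pr_C(u)$, Lipschitz continuity gives

$$\langle A(p)+B(p),\bar x(u')-p\rangle<-\varepsilon/2 .$$

Thus $\bar x(u)$ and $\bar x(u')$ both lie in the set of Step 2 for $u$, where the sign is constant. This contradiction shows that the algorithm stops. Its output has $g_{A+B}\le\varepsilon$.

**Step 7.** *The stated bound holds.*

*Proof of Step 7.* Each ellipsoid run and each bisection has at most

$$M=O(d^2\log(1/\nu))=2^{O(d)}\log\frac2{\varepsilon\varrho}$$

steps. Let $T_j$ bound the number of calls of Algorithm 2.1 made by Search in dimension $j$. Then $T_0=O(1)$ and $T_1=O(M)$, since no bisection occurs in dimension zero. For $j\ge2$ we have $T_j\le MT_{j-1}+O(M^2)$. Hence $T_d=O(M^d)$. Each call uses at most $M$ evaluations, and there are $O(M)$ tests. □

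If one bifunction is monotone, it need not be smooth. Suppose that $F$ is monotone, convex and lower semicontinuous in its second variable, and upper hemicontinuous in its first. By [4], for $\beta>0$ and each $x$ there is a unique $T_\beta x\in C$ with

$$\beta F(T_\beta x,y)+\langle T_\beta x-x,y-T_\beta x\rangle\ge0\quad\forall y\in C,$$

and the resolvent $T_\beta$ is firmly nonexpansive.

**Theorem 3.2.** *Let $F$ be as just described. Assume $(A_1)$, and assume $(A_2)$–$(A_3)$ for $f$ and $B$ only. Then* (1.2) *can be solved with $2^{O(d^2)}\log^{d+1}(2/(\varepsilon\varrho))$ evaluations of $B$ and of $T_{\varepsilon/5}$.*

*Proof.* Let $\beta=\varepsilon/5$. On $C$, the map $I-T_\beta$ is monotone, 1-Lipschitz and bounded by 1. Apply Algorithm 2.4 to $I-T_\beta$ and $\beta B$ with accuracy $\beta^2$. It returns $x$ such that, with $x^*=T_\beta x$,

$$\langle x-x^*+\beta B(x),y-x\rangle\ge-\beta^2\quad\forall y\in C.$$

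Taking $y=x^*$ gives $\|x-x^*\|\le2\beta$. Therefore

$$F(x^*,y)\ge\beta^{-1}\langle x-x^*,y-x\rangle\ge-5\beta-\langle B(x^*),y-x^*\rangle\ge-\varepsilon-f(x^*,y).\qquad\square$$

## 4. Applications to variational inequalities

We turn to the generalized variational inequalities of [2, Section 4]. Apply Theorem 3.2 with $F(x,y)=\langle G(x),y-x\rangle+\phi(y)-\phi(x)$ and $B=H$.

**Theorem 4.1.** *Assume $(A_1)$. Let $G$ be monotone and continuous, and let $\phi$ be convex and continuous on $C$. Let $H$ be pseudomonotone, 1-Lipschitz and bounded by 1. A point $x\in C$ with*

$$\langle G(x)+H(x),y-x\rangle+\phi(y)-\phi(x)\ge-\varepsilon\quad\forall y\in C$$

*can be found with $2^{O(d^2)}\log^{d+1}(2/(\varepsilon\varrho))$ evaluations of $H$ and of the resolvent of $F$.*

**Remark 4.2.** No compatibility between $H$ and $\phi$ is required here. The iteration in [2, Theorem 4.2] does need such a hypothesis, although none is stated there. Take $C=[-1,1]$. Let the first problem have the operator $G(x)=x$ and no convex term. Let the second have $H(x)=2-x$ and the convex term $-2x$. Their only common solution is $0$.

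With $\lambda_k=\beta_k=1/2$, contraction $x/2$ and $x^0>0$, that iteration satisfies $x^{k+1}\ge(1-\alpha_k)x^k$. Since $\sum\alpha_k<\infty$, it stays away from $0$.

Finally, we show the limits of Theorem 3.1. Recall that $H$ is *quasimonotone* if $\langle H(x),y-x\rangle>0$ implies $\langle H(y),y-x\rangle\ge0$.

**Theorem 4.3.** *Let $C=[0,1]^2$, and let all operators be 1-Lipschitz and bounded by 1. Consider deterministic algorithms which output a point where the gap $g$ of the sum is at most $\varepsilon$. In the worst case they need*

(a) *$\Omega(\log^2(1/\varepsilon))$ evaluations for a constant operator plus a pseudomonotone one;*

(b) *$\Omega(\varepsilon^{-1/3})$ evaluations for a constant operator plus a quasimonotone one;*

(c) *$\Omega(\varepsilon^{-1/3})$ evaluations for a constant operator plus two pseudomonotone ones.*

*Proof.* Let $n$ be large. Let $\sigma$ be piecewise linear on $[0,1]$, with values $\sigma_i\in[1/4,3/4]$ at the nodes $i/n$. Write $\chi$ for the projection of $\mathbb R$ onto $[-1,1]$. Put

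$$w(x)=\chi\big(n(x_1-\sigma(x_2))\big),\qquad G=(0,1),\qquad H(x)=\rho(x)\big(w(x)/n,-1\big),$$

where $\rho\ge0$ is chosen below.

The field $(w/n,-1)$ is pseudomonotone. Indeed, a violation with $\Delta=y-x$ would read $w(y)\Delta_1<n\Delta_2\le w(x)\Delta_1$. This implies $|\sigma(y_2)-\sigma(x_2)|\le|\Delta_1|/2$. Hence $(w(y)-w(x))\Delta_1\ge0$, a contradiction. So $H$ is quasimonotone, and it is pseudomonotone if $\rho>0$. Moreover,

$$g_{G+H}(x)\ge\frac{\rho|w|}{4n}+(\rho-1)_+(1-x_2)+(1-\rho)_+x_2.\tag{4.1}$$

Call $x$ a solution if $g_{G+H}(x)\le1/(100n)$. Our operators will be bounded and $O(n^2)$-Lipschitz, so after normalization $\varepsilon$ has order $n^{-3}$.

(a) Take $\rho=1+\frac12(1-|w|)\chi(k-nx_2)$, with a hidden node $k$. By (4.1), solutions satisfy $|nx_2-k|<1$.

An adversary keeps a range of consecutive *live* nodes, which are the candidates for $k$. For each live node it keeps an interval of possible values $\sigma_i$, of length at least $4/n$. The values at the other nodes are fixed.

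Suppose that a query lies between two adjacent live nodes. The adversary compares $x_1$ with the interpolated midpoints of their intervals. It keeps the two lower quarters if $x_1$ is larger, and the two upper quarters otherwise. Then $w(x)=\pm1$ is determined and $\rho(x)=1$. If an interval becomes shorter than $4/n$, its node is removed, together with the smaller side of the live range.

For any other query, the adversary removes at most one end node of the range, so that both adjacent nodes are fixed. The answer is then the same for all remaining $k$.

Thus $q$ queries cause at most $2q/\log_4(n/8)$ halvings of the range and at most $3q$ further removals. If $q\le c\log^2n$ with $c$ small, at least $\sqrt n-3q\ge3$ nodes remain live. Two of them give instances with no common solution, so the algorithm fails on one.

(b) Take

$$\rho=2\max\big\{(1-nx_2)_+,\ (1-|w|)\chi(n(1-x_2))\big\}.$$

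If $\rho<1/2$, then $x_2>3/(4n)$, and $x$ is not a solution by (4.1). So solutions have $\rho\ge1/2$. By (4.1) again, they have $|w|\le0.08$, and therefore $x_2>1-1/n$.

Choose the $\sigma_i$ independently and uniformly. Count the output as the last of $q\le n/20$ queries. Answer the $j$th query truthfully if $x_2\le(j+1)/n$, and by $H=0$ otherwise. Then the $j$th query depends only on $\sigma_0,\dots,\sigma_j$. If it has $x_2>(j+1)/n$, the conditional density of $\sigma(x_2)$ is at most 4. So $|w(x)|<1$ has probability at most $8/n$.

With probability at least $3/5$, this happens at none of these queries. In that event all answers are truthful and the output is not a solution.

(c) Write the sum in (b) as $(W_1,W_2)$, where $|W_i|\le2$. It equals

$$(-3,-3)+(3+W_1,0)+(0,3+W_2).$$

The last two terms are positive multiples of constant vectors, so they are pseudomonotone. The bound of (b) applies. □

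## References

[1] I. Anagnostides, G. Farina, T. Sandholm and B. H. Zhang, *A polynomial-time algorithm for variational inequalities under the Minty condition*, arXiv:2504.03432.

[2] P. N. Anh and N. D. Hien, *Fixed point solution methods for solving equilibrium problems*, Bull. Korean Math. Soc. **51** (2014), 479–499.

[3] E. Blum and W. Oettli, *From optimization and variational inequalities to equilibrium problems*, Math. Student **63** (1994), 123–145.

[4] P. L. Combettes and S. A. Hirstoaga, *Equilibrium programming in Hilbert spaces*, J. Nonlinear Convex Anal. **6** (2005), 117–136.

[5] K. Etessami, C. Papadimitriou, A. Rubinstein and M. Yannakakis, *Tarski's theorem, supermodular games, and the complexity of equilibria*, Proc. ITCS, 2020.

[6] B. Evens, P. Pas, P. Latafat and P. Patrinos, *Convergence of the preconditioned proximal point method and Douglas–Rachford splitting in the absence of monotonicity*, Math. Program. **214** (2025).

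[7] J.-L. Goffin, P. Marcotte and D. Zhu, *An analytic center cutting plane method for pseudomonotone variational inequalities*, Oper. Res. Lett. **20** (1997), 1–6.

[8] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[9] K. Gruntkowska, H. Li, A. Rane and P. Richtárik, *The ball-proximal (="broximal") point method: a new algorithm, convergence theory, and applications*, arXiv:2502.02002.

[10] M. D. Hirsch, C. H. Papadimitriou and S. A. Vavasis, *Exponential lower bounds for finding Brouwer fixed points*, J. Complexity **5** (1989), 379–416.

[11] H.-J. Lüthi, *On the solution of variational inequalities by the ellipsoid method*, Math. Oper. Res. **10** (1985), 515–522.

[12] W. Maass and G. Turán, *How fast can a threshold gate learn?*, in Computational Learning Theory and Natural Learning Systems, Vol. I, MIT Press, 1994.

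[13] T. Negishi, *Welfare economics and existence of an equilibrium for a competitive economy*, Metroeconomica **12** (1960), 92–97.

[14] A. Soleymani, G. Farina and P. Jaillet, *Resolvent ellipsoid for Minty set inclusions*, arXiv:2611.11691.
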